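\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\Var}{{\rm Var}}
\newcommand{\hF}{\widehat F}
\newcommand{\tp}{\widetilde p}

\begin{document}
\title{Wilcoxon-Mann-Whitney Effects for Clustered Data:\\ A Short Proof of the Limit Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For clustered data whose cluster sizes may be informative, Liu and Harrar proposed an estimator of the Wilcoxon-Mann-Whitney effect, with theorems on its asymptotic normality and on the ratio consistency of its variance estimator. This note gives a short proof of both. The argument conditions on one cluster at a time and never forms a degenerate $U$-statistic. It assumes only that a sum of variances diverges, which is also the premise of the original proof. Contrary to what is asserted there, this premise does not follow from the printed hypotheses, and without it both theorems can fail. It is necessary as well as sufficient for asymptotic normality whenever at least one cluster contributes a non-vanishing variance. Neither bounded cluster sizes nor balanced groups are required.
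\end{abstract}

\section{Introduction}\label{sec:intro}

Rank comparisons of two groups go back to \citet{W1945} and \citet{MW1947}. The parameter behind them is the Wilcoxon-Mann-Whitney (WMW) effect
\[
p=P(X_1<X_2)+\tfrac12P(X_1=X_2)=\int F_1\,dF_2,
\]
where $X_1\sim F_1$ and $X_2\sim F_2$ are independent \citep[see][]{BM2000}. Every distribution function below is normalized to take the midpoint value at a jump, so that $\int F\,dG+\int G\,dF=1$.

For clustered data, \citet{RHK2019} and \citet{CKH2021} developed inference on $p$ when cluster size is ignorable. \citet{DS2005} allowed informative cluster size in a test of $F_1=F_2$, using the within-cluster resampling of \citet{HSW2001}. \citet{LH2022}, henceforth LH, used this resampling to construct an estimator $\tp$ of $p$. Their main result, Theorem 4.1, is its asymptotic normality. Their Theorem 4.2 adds a ratio-consistent variance estimator.

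LH compute the H\'ajek projection of $\tp$ and control the remainder as a degenerate $U$-statistic. They treat consistency separately, by a covariance calculation with four cases, and the variance estimator through five auxiliary propositions. Recent limit theorems for related clustered statistics also pass through a degenerate remainder \citep{F2026,T2026}. For weighted $U$-statistics of heterogeneous data, see \citet{HQ2018}.

The purpose of this note is to shorten that route. Let $S_i$ collect all comparisons that involve cluster $i$. Given that cluster, $S_i$ is a sum of independent bounded variables. This observation reduces asymptotic normality to one line, display \eqref{eq:key}, followed by Lindeberg's theorem. No second-order kernel has to be constructed or shown to be degenerate. The same conditioning and one triangle inequality then replace the five propositions on the variance estimator.

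The ingredients are classical. Measuring the distance to a projection by a difference of variances is due to \citet{H1948} and \citet{H1968}. The sums $S_i$ are, up to centering and scale, the structural components of \citet{S1960}, used for the WMW effect by \citet{DDC1988}. Inequality \eqref{eq:count} is an elementary case of the inequality of \citet{ES1981}, and the double counting behind it appears in \citet{ASA2015}. Comparing estimated and true scores in Euclidean norm is standard in jackknife theory \citep[e.g.,][]{J2025}.

One qualification is unavoidable. Read literally, the two theorems of LH are false (Proposition \ref{prop:example}). Their proof of normality invokes its hypotheses to assert that a certain sum of variances diverges, and that assertion can fail. We therefore assume the divergence itself and prove both conclusions unchanged. This covers every case to which the original argument applies.

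Section \ref{sec:model} fixes the model and Section \ref{sec:est} describes the estimator. Section \ref{sec:test} states the limit theorems and compares their hypothesis with those of LH. Section \ref{sec:conc} concludes. The proofs follow the references, in the Supplementary Material, and use no result of LH.

\section{Informative Cluster Size}\label{sec:model}

Cluster $i=1,\dots,n$ has $m_i\ge1$ outcomes $X_{ik}$ with labels $g_{ik}$, equal to $0$ for group 1 and $1$ for group 2. Write $C_i$ for its whole record, and put
\[
\alpha_i=\frac1{m_i}\sum_{k=1}^{m_i}g_{ik},\qquad R_1=\{i:\alpha_i<1\},\qquad R_2=\{i:\alpha_i>0\}.
\]
For $i\in R_\ell$, let $\hF_{\ell i}$ be the empirical distribution function of the group $\ell$ outcomes in cluster $i$. That of the whole cluster is $\hF_i=(1-\alpha_i)\hF_{1i}+\alpha_i\hF_{2i}$. A term with coefficient zero is always read as zero.

Throughout, $C_1,\dots,C_n$ are independent, the $\alpha_i$ are nonrandom, and
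\begin{equation}\label{eq:model}
E\hF_{\ell i}(x)=F_\ell(x)\qquad\text{for all } x,\ i\in R_\ell,\ \ell=1,2.
\end{equation}
Thus $\hF_j$ has mean $\overline F_j=(1-\alpha_j)F_1+\alpha_jF_2$. Dependence within a cluster is arbitrary, and the laws of the clusters may change with $n$.

The proofs of LH take the labels as fixed and give each group $\ell$ outcome the distribution $F_\ell$, which is a special case. Assumption \eqref{eq:model} also lets $m_i$ be random and influence the outcomes, since it constrains only the law of a group member drawn at random from the cluster.

\section{Estimation}\label{sec:est}

\subsection{The Estimator}

Draw one observation from each cluster. The estimator of LH is the resampling mean of the Mann-Whitney count divided by the resampling mean of the number of between-group pairs. Clusters $i\ne j$ contribute to these two means the symmetric quantities
\begin{align*}
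u_{ij}&=(1-\alpha_i)\alpha_j\int\hF_{1i}\,d\hF_{2j}+(1-\alpha_j)\alpha_i\int\hF_{1j}\,d\hF_{2i},\\
w_{ij}&=(1-\alpha_i)\alpha_j+(1-\alpha_j)\alpha_i,
\end{align*}
which satisfy $0\le u_{ij}\le w_{ij}\le1$. Hence
\[
\tp=\frac1D\sum_{i<j}u_{ij},\qquad D=\sum_{i<j}w_{ij}=\sum_{i=1}^n\sum_{j\ne i}\alpha_i(1-\alpha_j).
\]
We assume $D>0$, so that $\tp$ is defined.

\subsection{Properties of the Estimator}

The asymptotic variance is built from the cluster scores
\begin{equation}\label{eq:W}
W_i=\frac1n\sum_{j\ne i}\left[\alpha_i\int\overline F_j\,d\hF_{2i}-\alpha_j\int F_2\,d\hF_i\right].
\end{equation}
These are the $W_i$ of LH with within-cluster averages written as integrals. In their notation, $\overline F_j=m_j^{-1}\sum_hf_{jh}$.

\begin{condition}\label{cond}
As $n\to\infty$, $s_n^2=\sum_{i=1}^n\Var(W_i)\to\infty$.
\end{condition}

No rate of divergence is imposed. The first two moments of $\tp$ are controlled even without this condition.

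\begin{proposition}\label{prop:mom}
For every $n$, $E(\tp)=p$ and $\Var(\tp)\le n/(2D)$.
\end{proposition}

\section{Hypothesis Test and Confidence Interval}\label{sec:test}

\subsection{Asymptotic Procedures}

\begin{theorem}[Asymptotic Normality]\label{thm:clt}
Let $v_n=\{(n+1)/D\}^2s_n^2$. If Condition \ref{cond} holds, then
\[
\frac{\tp-p}{\sqrt{v_n}}\stackrel{d}{\to}N(0,1)\qquad\text{and}\qquad\frac{\Var(\tp)}{v_n}\to1.
\]
\end{theorem}

LH denote $v_n$ by $\Var(\tp)$. By the second limit, the theorem holds under either meaning of that symbol.

\begin{theorem}[Ratio Consistency]\label{thm:ratio}
Let $G_2=|R_2|^{-1}\sum_{j\in R_2}\hF_{2j}$ and
\begin{align*}
\widehat W_i&=\frac1{n+1}\sum_{j\ne i}\left[\alpha_j\int G_2\,d\hF_i-\alpha_i\int\hF_j\,d\hF_{2i}\right],\\
\widehat{E(W_i)}&=\frac1{n+1}\sum_{j\ne i}\big[(1-\alpha_i)\alpha_j-\tp\,w_{ij}\big],\\
\widehat v_n&=\left(\frac{n+1}D\right)^2\sum_{i=1}^n\big(\widehat W_i-\widehat{E(W_i)}\big)^2.
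\end{align*}
If Condition \ref{cond} holds, then $\widehat v_n/v_n\stackrel{p}{\to}1$.
\end{theorem}

This is exactly the variance estimator of LH: the terms $\pm\alpha_i\alpha_j/2$ in their formula for $\widehat{E(W_i)}$ cancel. Their argument gives an error $o_p(n)$ in estimating $s_n^2$, which suffices only when $s_n^2$ is of order $n$. Theorem \ref{thm:ratio} has no such restriction, so one group may be much rarer than the other.

Together the theorems show that $\tp\pm z_{1-\alpha/2}\sqrt{\widehat v_n}$ covers $p$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile. Rejecting $H_0:p=1/2$ when this interval misses $1/2$ gives a test of asymptotic level $\alpha$.

\subsection{The Variance Condition}\label{sec:cond}

In place of Condition \ref{cond}, LH list three hypotheses:
\begin{itemize}
\item[(L1)] $N=\min(|R_1|,|R_2|)\to\infty$;
\item[(L2)] neither $F_1$ nor $F_2$ is degenerate;
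\item[(L3)] $m_i\le K$ for a constant $K$.
\end{itemize}
The results of this subsection explain the change. They are not needed to prove the two theorems. The first shows that no restriction on the marginal distributions can serve as (L2) if it admits two uniform distributions.

\begin{proposition}\label{prop:example}
Let $V_1,V_2,\dots$ be independent and uniform on $(0,1)$. Give each cluster one observation from each group, namely $(1-V_1,V_1)$ for $i=1$ and $(V_i,V_i)$ for $i\ge2$. Then (L1)--(L3) hold. However, $\tp-p$, standardized by either $\sqrt{v_n}$ or $\sqrt{\Var(\tp)}$, converges in law to the uniform distribution on $(-\sqrt3,\sqrt3)$. Moreover, $\widehat v_n/v_n$ does not tend to $1$ in probability.
\end{proposition}

Unless the scores all degenerate together, Condition \ref{cond} is exactly what normality requires.

\begin{proposition}\label{prop:nec}
Suppose $\liminf_n\max_i\Var(W_i)>0$. Then, with either standardization, $\tp-p$ is asymptotically $N(0,1)$ if and only if Condition \ref{cond} holds.
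\end{proposition}

Finally, we record what the results give in the designs considered by LH.

\begin{proposition}\label{prop:LH}
Assume (L1) and (L3).
\begin{itemize}
\item[(i)] Condition \ref{cond} is equivalent to $N^2v_n\to\infty$.
\item[(ii)] If $Nv_n\to\tau^2\in[0,\infty)$, then $\sqrt N(\tp-p)\stackrel{d}{\to}N(0,\tau^2)$.
\item[(iii)] Let the labels be fixed, and put $P_{ik}=g_{ik}F_1(X_{ik})+(1-g_{ik})F_2(X_{ik})$. If the covariance matrices of $(P_{i1},\dots,P_{im_i})$ have all eigenvalues at least a constant $\lambda>0$, then Condition \ref{cond} holds.
\end{itemize}
\end{proposition}

By (iii), the theorems of LH hold as printed once non-degeneracy is required of the placements $P_{ik}$ jointly. For clusters of size one, this is the usual assumption that $F_2(X_1)$ and $F_1(X_2)$ have positive variance.

\section{Summary and Conclusion}\label{sec:conc}

Both limit theorems come from bounds that hold for every sample size and design. On the scale of the scores $W_i$, the estimator differs from a sum of independent bounded variables by at most $1/2$ in root mean square. On the same scale, the estimated standard deviation differs from $s_n$ by at most $3$. Both errors are negligible as soon as $s_n\to\infty$. This divergence depends on the joint distribution within clusters and cannot be deduced from $F_1$ and $F_2$ alone.

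\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs}

Put $h_{ij}=(u_{ij}-pw_{ij})/n$ and
\[
T=\sum_{i<j}h_{ij}=\frac Dn(\tp-p),\qquad S_i=\sum_{j\ne i}h_{ij},\qquad Y_i=E(S_i\mid C_i),\qquad d_i=\frac1n\sum_{j\ne i}w_{ij}.
\]
Then $|S_i|\le d_i\le1$, so $|Y_i|\le1$ and $\sum_id_i^2\le\sum_id_i=2D/n$. Recall that a variable confined to an interval of length $a$ has variance at most $a^2/4$.

\begin{proof}[Proof of Proposition \ref{prop:mom}]
Independence and \eqref{eq:model} give $E\int\hF_{1i}\,d\hF_{2j}=p$ for $i\ne j$. Hence $Eh_{ij}=0$ and $E\tp=p$. Next,
\begin{equation}\label{eq:count}
ET^2\le\sum_iES_i^2 .
\end{equation}
Indeed, each product $h_{ij}h_{kl}$ in the expansion of $T^2$ occurs in $\sum_iS_i^2$ once for every index its factors share. It has mean zero if they share none, and it is a square if they share two. Since $S_i$ lies in an interval of length $d_i$, it follows that $ET^2\le\sum_id_i^2/4\le D/(2n)$. This is the variance bound.
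\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
In $u_{ij}$, substitute $\int\hF_{1i}\,d\hF_{2j}=1-\int\hF_{2j}\,d\hF_{1i}$, then add and subtract $\alpha_i\alpha_j\int\hF_{2j}\,d\hF_{2i}$. This gives
\[
u_{ij}=(1-\alpha_i)\alpha_j+\alpha_i\int\hF_j\,d\hF_{2i}-\alpha_j\int\hF_{2j}\,d\hF_i .
\]
Conditioning on $C_i$ replaces the two integrands by their means. By \eqref{eq:W} and $EY_i=0$,
\begin{equation}\label{eq:Y}
Y_i=W_i+\frac1n\sum_{j\ne i}\big[(1-\alpha_i)\alpha_j-pw_{ij}\big]=W_i-EW_i .
\end{equation}
So the $Y_i$ are independent and centered, with $\sum_iEY_i^2=s_n^2$.

Given $C_i$, the $n-1$ terms of $S_i$ are independent, and each lies in an interval of length $1/n$. Therefore
\begin{equation}\label{eq:row}
ES_i^2-EY_i^2=E(S_i-Y_i)^2\le\frac1{4n}.
\end{equation}
Also $T-S_i$ does not involve $C_i$, so $E(TY_i)=E(S_iY_i)=EY_i^2$. With \eqref{eq:count}, this yields
\begin{equation}\label{eq:key}
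E\Big(T-\sum_iY_i\Big)^2=ET^2-s_n^2\le\sum_i\big(ES_i^2-EY_i^2\big)\le\frac14 .
\end{equation}

By Lindeberg's theorem \citep[Theorem 27.2]{B1995}, standardized sums of independent, uniformly bounded variables tend in law to $N(0,1)$ when the variance of the sum diverges. Thus $\sum_iY_i/s_n\stackrel{d}{\to}N(0,1)$. Now \eqref{eq:key} gives $T/s_n\stackrel{d}{\to}N(0,1)$ and $ET^2/s_n^2\to1$. Both claims follow, because
\[
\frac{\tp-p}{\sqrt{v_n}}=\frac n{n+1}\,\frac T{s_n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^n$, and set
\[
\widehat Y_i=-\frac{n+1}n\big(\widehat W_i-\widehat{E(W_i)}\big),\qquad e_i=W_i+\frac{n+1}n\widehat W_i .
\]
Then $\sqrt{\widehat v_n/v_n}=\frac n{n+1}\|\widehat Y\|/s_n$. By \eqref{eq:Y}, $Y_i-\widehat Y_i=e_i+d_i(\tp-p)$, so
\[
\big|\|\widehat Y\|-s_n\big|\le\|e\|+\|d\|\,|\tp-p|+\big|\|Y\|-s_n\big| .
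\]
As $s_n\to\infty$, it suffices to show that each term on the right has second moment at most $1$.

For the first term, let $\theta_i=|R_2|^{-1}\sum_{j\ne i}\alpha_j\in[0,1]$. Expanding $G_2$ gives $(n+1)\widehat W_i=\sum_{j=1}^nq_{ij}$, where
\[
q_{ij}=I(j\in R_2)\,\theta_i\int\hF_{2j}\,d\hF_i-I(j\ne i)\,\alpha_i\int\hF_j\,d\hF_{2i}\in[-1,1].
\]
Define $\bar q_{ij}$ by replacing the integrands $\hF_{2j}$ and $\hF_j$ with $F_2$ and $\overline F_j$. Then $-nW_i=\sum_j\bar q_{ij}$, so $ne_i=\sum_j(q_{ij}-\bar q_{ij})$. Given $C_i$, the term $j=i$ is a constant in $[-1,1]$. The other terms are independent and centered, with variance at most $1$. Hence $Ee_i^2\le1/n$ and $E\|e\|^2\le1$.

For the second term, Proposition \ref{prop:mom} gives $\|d\|^2\Var(\tp)\le(2D/n)\cdot n/(2D)=1$.

For the third term, independence and $|Y_i|\le1$ give
\[
E\big(\|Y\|-s_n\big)^2\le\frac{E(\|Y\|^2-s_n^2)^2}{s_n^2}=\frac{\sum_i\Var(Y_i^2)}{s_n^2}\le\frac{\sum_iEY_i^2}{s_n^2}=1.\qedhere
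\]
\end{proof}

Both theorems are now proved. The remaining arguments concern only Section \ref{sec:cond}. They use the following form of \eqref{eq:W}, obtained by expanding $\overline F_j$ and $\hF_i$. With $A_i=\sum_{j\ne i}\alpha_j$ and $B_i=\sum_{j\ne i}(1-\alpha_j)$,
\begin{equation}\label{eq:place}
W_i=\frac1{nm_i}\sum_{k=1}^{m_i}\big[g_{ik}B_iF_1(X_{ik})-(1-g_{ik})A_iF_2(X_{ik})\big].
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Here $F_1=F_2$ is uniform, $N=n$, $m_i=2$ and $p=\alpha_i=w_{ij}=1/2$. By \eqref{eq:place}, $Y_1=\frac{n-1}{4n}(2V_1-1)$ and $Y_i=0$ for $i\ge2$. Thus $s_n^2\to1/48$. For $i,j\ge2$ we have $u_{ij}=1/4$ and $h_{ij}=0$, so $T=S_1$. By \eqref{eq:row}, $T/s_n\to\sqrt3(2V_1-1)$ in mean square, which settles both standardizations.

Further, $Ee_1^2\le1/n$ and $\Var(\tp)\le2/(n-1)$, so $\widehat Y_1-Y_1\stackrel{p}{\to}0$. Hence $\widehat v_n/v_n\ge3(2V_1-1)^2+o_p(1)$, and $3(2V_1-1)^2$ exceeds $2$ with positive probability.
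\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Sufficiency is Theorem \ref{thm:clt}. Suppose that normality holds while $s_n$ stays bounded along a subsequence. By the hypothesis and \eqref{eq:key}, $s_n^2$ and $ET^2$ have positive finite limits along a further subsequence. There $T$ has a normal limit.

Let $i=i(n)$ maximize $\Var(W_i)$. By \eqref{eq:row}, $T=Y_i+(T-S_i)+o_p(1)$. The variables $Y_i$ and $T-S_i$ are independent and have bounded second moments. Passing to a subsequence once more, they converge jointly in law to independent $\xi$ and $\eta$ whose sum is normal. The theorem of \citet{C1936} states that independent summands of a normal variable are normal or constant. But $|\xi|\le1$ and $\Var(\xi)=\lim\Var(W_i)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LH}]
(i) Let $A=\sum_i\alpha_i$ and $B=n-A$. Then $N/K\le\min(A,B)\le N$ and $n/2\le\max(A,B)\le n$. Since $D=AB-\sum_i\alpha_i(1-\alpha_i)$,
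\[
\frac N{2K}-\frac14\le\frac Dn\le N .
\]
So $N^2v_n$ and $s_n^2$ have the same order.

(ii) If $\tau>0$, apply (i) and Theorem \ref{thm:clt}. If $\tau=0$, then \eqref{eq:key} gives $N\Var(\tp)\le Nv_n+Nn^2/(4D^2)\to0$.

(iii) Let $n\ge4$, and suppose $B\ge n/2$, so that $B_i\ge n/4$. For each $i\in R_2$, \eqref{eq:place} writes $W_i$ as a linear combination of the $P_{ik}$ with some coefficient at least $1/(4K)$ in absolute value. Thus $\Var(W_i)\ge\lambda/(16K^2)$. If $A\ge n/2$, the same holds for each $i\in R_1$. In both cases $s_n^2\ge\lambda N/(16K^2)\to\infty$.
\end{proof}

\end{document}
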